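# Score Errors Average Out: Transfer Learning of Sparse Single-Index Models from Many Small Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein-type transfer learning for single-index models uses an estimated covariate score in each source. The score error is a bias, so averaging the source indices does not remove it. We ask whether any procedure can remove it by using more sources, when every source has its own unknown link, covariate distribution and noise. For $K$ sources of size $n\ge4$ that share an $s$-sparse index in $\mathbb R^d$ and have score error $\phi$, we show that the minimax rate is

$$\sqrt{\frac{\ell}{Kn}}+\phi^{1/5}\Big(\frac{\ell}{Kn^2}\Big)^{2/5},\qquad \ell=s\log(ed/s).$$

The score error therefore vanishes as $K$ grows, even if $n$ and $\phi$ stay fixed. The result extends to unequal sources and to a target with a different index. Given a rough pilot direction and enough sources, a polynomial-time procedure in which each source sends one vector attains the rate up to logarithms. Four observations per source suffice without any score estimate, whereas three do not identify the index, however many sources there are.

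*Keywords:* incidental parameters, minimax rate, source-data-free, Stein's lemma, U-statistic

## 1 Introduction

Transfer learning borrows from related sources to improve estimation on a target domain. Its theory is well developed for sparse linear and generalized linear models, where the link is known (Li et al., 2022; Tian and Feng, 2023).

Tian (2026) moves to the single-index model (SIM) and lets the link, the covariate distribution and the noise vary across domains. Each source estimates its index by Stein's identity, as in Yang et al. (2017), but with an estimated score. The target then combines these indices. The error bounds retain the score error for every number of sources, and this reflects a real bias. Suppose that $y=x_1+\epsilon$ and that the covariates are standard normal, except that $x_1$ and $x_2$ have correlation $\phi$. Using the standard normal score gives the Stein moment $e_1+\phi e_2$ in every source.

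For one large sample, the score can be bypassed by smoothing (Powell et al., 1989; Hristache et al., 2001). An unknown function can also be eliminated by differencing nearby observations (Ahn and Powell, 1993; Han et al., 2017). These analyses need the size of that sample to diverge.

For many small samples, the problem is of the type studied by Neyman and Scott (1948). Manski (1987) and Abrevaya (2000) remove unit effects through monotonicity. Honoré and Kyriazidou (2000) match observations within a unit, at a nonparametric rate. Zhao et al. (2016) obtain pooled rates in a partially linear model when the subpopulations are not too numerous. Cai et al. (2026) give sharp rates for a subspace shared by many tasks, and Vandermeulen and Scott (2019) find the group size needed to identify a finite mixture.

To our knowledge, two questions remain unanswered. First, can more sources compensate for inaccurate scores, and at what rate? Second, how small can a source be when it brings its own nonmonotone link and its own covariate distribution?

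In this work, we answer both. At accuracy $r$, a source of size $n\ge4$ with score error $\phi$ is worth

$$n\min\{1,\;n\sqrt{r/\phi}\}$$

observations with a known score (Theorems 1 and 2). Theorem 3 gives a procedure with short messages, and Theorem 4 shows that four cannot be replaced by three. The main new device is a four-point statistic. One pair of observations cancels the link, and a second pair estimates its slope.

Several tools are borrowed. We treat the score estimate as a black box with known error, as do Balakrishnan et al. (2023) and Bonvini et al. (2024). The upper bounds use the tournaments of Birgé (2006), the truncation of Catoni (2012) and the relaxed hard thresholding of Jain et al. (2014). The lower bound adapts the correlated perturbations of Robins et al. (2009).

**Notations.** For unit vectors, $\angle(\alpha,\beta)=\arccos|\alpha^\top\beta|$, which is a metric on lines. We write $\gamma$ for the standard Gaussian density, $k_h$ for the uniform density on $[-h,h]$, and $\ell=s\log(ed/s)$, where $2\le s\le d$. Fix $B\ge3$ and $0<\mu_0\le1/400$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $B$ and $\mu_0$.

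## 2 Preliminaries

### 2.1 The Model

Domain $0$ is the target and domains $1,\dots,K$ are the sources. Domain $i$ has $n_i$ i.i.d. observations $(x,y)\in\mathbb R^d\times\mathbb R$, and the domains are independent. We drop the subscript $i$ when discussing one domain.

**Assumption 1.** The following hold.

(a) In each domain, $x$ has a positive $C^1$ density $p_i$ with score $S=-\nabla\log p_i$. For every unit $u$, both $\mathbb E(u^\top x)^4$ and $\mathbb E(u^\top S)^4$ are at most $B^4$.

(b) In each domain, $\mathbb E(y\mid x)=f_i(\alpha_i^\top x)$ with $\|\alpha_i\|=1$, and $\operatorname{Var}(y\mid x)\le B^2$. The link $f_i$ is $B$-Lipschitz, and $\mu_i=\mathbb Ef_i'(\alpha_i^\top x)$ satisfies $|\mu_i|\ge\mu_0$.

(c) The index $\alpha_0$ has at most $s$ nonzero entries, and $\angle(\alpha_i,\alpha_0)\le\Delta$ for all $i$.

This covers additive noise and binary responses. Replacing $(\alpha,f)$ by $(-\alpha,f(-\,\cdot))$ preserves the model, so we orient indices as convenient. Integration by parts gives Stein's identity $\mathbb E\{m(x)S(x)\}=\mathbb E\nabla m(x)$ for Lipschitz $m$. In particular, $\mathbb E(yS)=\mu\alpha$.

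### 2.2 Score Estimators

We represent a score estimate by a fixed working density $q_i$ with finite first moments.

**Assumption 2.** For each source, a function $q_i$ and a number $\phi_i\in[0,2B^2]$ are known such that, for all unit $u,v$,

$$\int(1+|v^\top x|)\,|\partial_u(p_i-q_i)|\,dx\le\phi_i. \tag{1}$$

We also allow $q_i=0$ and $\phi_i=2B^2$. This choice satisfies (1) automatically and means that no score estimate is available. The next lemma relates (1) to the mean squared score error assumed by Tian (2026).

**Lemma 1.** Let $q$ satisfy Assumption 1(a) and the Poincaré inequality $\operatorname{Var}_q(g)\le B\,\mathbb E_q\|\nabla g\|^2$. If $\widehat S=-\nabla\log q$ satisfies $\mathbb E_p\|\widehat S-S\|^2\le\varphi^2$, then the left side of (1) is at most $C\varphi$.

## 3 Methodology

### 3.1 The Source Summary

Fix a unit vector $u$, and put $t=u^\top x$ and $x^\perp=x-tu$. For a function $w$, let $[w](t)$ and $[w]_q(t)$ be the integrals of $wp$ and $wq$ over the hyperplane $u^\top x=t$. Define

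$$\psi(x)=\{[1]_q(t)+\phi\}\,x^\perp-[x^\perp]_q(t).$$

For four observations from one source, let

$$H=(y_1-y_2)\{\psi(x_1)-\psi(x_2)\}\,k_h(t_1-t_2)\cdot\frac{y_3-y_4}{b^3}\,1\{t_1-b<t_4\le t_1<t_3\le t_1+b\}.$$

Here $h$ is a bandwidth and $b$ is a constant. On a block of $N\ge4$ observations, the summary $U$ is the average of $H$ over all ordered quadruples of distinct observations.

The first pair gives an estimating equation whose derivative contains $f'$. The second pair multiplies it by an estimate of $f'$, so that sources with different links cannot cancel one another.

### 3.2 The Tournament Estimator

Define the information in the sources at accuracy $r$ by

$$J(r)=\sum_{i=1}^Kn_ir^2\min\{1,\;n_i\sqrt{r/\phi_i}\},$$

where the minimum is $1$ if $\phi_i=0$. Let $r_S$ solve $J(r_S)=\ell$, and put $r_T=\sqrt{\ell/n_0}$.

**Algorithm 1.**

1. Take a maximal $r_S$-separated set $\mathcal N$ of $s$-sparse unit vectors, in the metric $\angle$.
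2. Decide a winner for each pair in $\mathcal N$ by the test of Proposition 1.
3. Let $D(\beta)$ be the largest angle from $\beta$ to a point that beats it, or $0$ if there is none. Let $\widehat\alpha_S$ minimize $D$.
4. Obtain $\widehat\alpha_T$ in the same way, treating the target as the only source, with $q=0$.
5. Output $\widehat\alpha_S$ if $\angle(\widehat\alpha_S,\widehat\alpha_T)\le 2C_Tr_T$, and $\widehat\alpha_T$ otherwise. Here $C_T$ is a large constant.

### 3.3 The One-Vector Estimator

Algorithm 1 needs exponentially many comparisons. The following alternative starts from a pilot $u_0$ computed on the target, such as the baseline estimator of Tian (2026). Let $\chi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, applied entrywise to vectors.

**Algorithm 2.** Form $T$ disjoint groups of $K'=\lfloor K/T\rfloor$ sources. For $j=0,\dots,T-1$:

1. Each source $i$ in group $j$ computes $U_i$ at $u=u_j$ from its whole sample and sends it.
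2. Set $\widehat U=(\lambda_jK')^{-1}\sum_i\chi(\lambda_jU_i)$.
3. Keep the $As$ largest entries of $u_j+\eta\widehat U$ in absolute value, and normalize to obtain $u_{j+1}$.

The tuning parameters are specified in Supplement F.

## 4 Theoretical Analysis

Assumptions 1 and 2 hold throughout. The proofs are in the supplement.

### 4.1 Properties of the Source Summary

**Lemma 2.** There are constants $b,\theta_0,c_0,C_0>0$ with the following property. Let $0<h\le1$ and $\theta=\arccos(u^\top\alpha)\le\theta_0$. Then there is a symmetric matrix $M$, with $Mu=0$ and with eigenvalues in $[c_0,C_0]$ on $u^\perp$, such that

$$\|\mathbb EU-M\alpha\|\le C(\theta^2+\theta h+\phi h^2).$$

For every unit $v$,

$$\operatorname{Var}(v^\top U)\le C\{N^{-1}+(N^2h)^{-1}\}.$$

Thus the bias at the true index is $O(\phi h^2)$. It can be reduced at the price of variance, which does average out over sources.

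**Proposition 1.** Let all $n_i\ge4$. There is a constant $\kappa>0$ such that any two directions $\beta_0,\beta_1$ at angle $\theta>0$ admit a test with the following property. For $j=0,1$, if all source indices are within angle $\kappa\theta$ of $\beta_j$, then $\beta_j$ wins with probability at least $1-e^{-cJ(\theta)}$. The test uses one real number from each source.

### 4.2 The Minimax Rate

Put $r^*=\min\{1,\;r_T,\;\Delta+r_S\}$.

**Theorem 1.** Let $n_0,\dots,n_K\ge4$. Algorithm 1, which does not use $\Delta$, satisfies $\angle(\widehat\alpha,\alpha_0)\le Cr^*$ with probability at least $1-e^{-\ell}$.

**Theorem 2.** Let $n_0,\dots,n_K\ge4$ and $q_i=\gamma$. Every estimator, even one that sees all the raw data, satisfies

$$\sup\ \mathbb P\{\angle(\widehat\alpha,\alpha_0)\ge cr^*\}\ge1/2,$$

where the supremum is over Assumptions 1 and 2. The bound persists under all of the following restrictions: independent $N(0,1)$ noise, smooth links with slopes in $[1/2,2]$, sub-Gaussian covariates and scores, and $\mathbb E\|S(x)-x\|^2\le\phi_i^2$ in source $i$.

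The case $\phi_i=2B^2$ of Theorem 2 also gives the lower bound when no score estimate is available.

**Remark 1.** If $n_i=n$ and $\phi_i=\phi$, solving $J(r)=\ell$ gives

$$r_S=\max\Big\{\sqrt{\frac{\ell}{Kn}},\ \phi^{1/5}\Big(\frac{\ell}{Kn^2}\Big)^{2/5}\Big\}.$$

So the sources attain the pooled rate exactly when $K\phi^2\lesssim\ell n^3$. A plug-in bias of order $\phi$ is negligible only when $K\phi^2\lesssim\ell/n$, so the admissible number of sources grows by a factor $n^4$. For fixed $n$, $d$ and $\phi>0$, the rate is $K^{-2/5}$.

### 4.3 Properties of the One-Vector Estimator

**Theorem 3.** Let $n_i=n\ge4$ and $\phi_i=\phi$ for all sources. Put $T=\lceil C\log(Kn)\rceil$ and $\ell'=sT\log(dT)$. Suppose that $K\ge C\ell'$, that $\Delta\le c$ is known, and that $u_0$ is independent of the sources with $\angle(u_0,\alpha_0)\le c$. Then, with probability at least $1-1/d$,

$$\angle(u_T,\alpha_0)\le C(\Delta+\varepsilon),\qquad \varepsilon=\sqrt{\frac{\ell'}{Kn}}+\phi^{1/5}\Big(\frac{\ell'}{Kn^2}\Big)^{2/5}.$$

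The running time is polynomial whenever $\psi$ can be evaluated in polynomial time, as for Gaussian $q_i$ or $q_i=0$.

### 4.4 The Smallest Usable Source

**Theorem 4.** Suppose that $\Delta=0$, that no score estimates are available, and that $n_i\le3$ for every source. For every $K$, every estimator based on the sources satisfies

$$\sup\ \mathbb P\{\angle(\widehat\alpha,\alpha_0)\ge\pi/4\}\ge1/2.$$

**Remark 2.** The construction uses binary responses and both signs of $\mu_i$. We do not determine the threshold in the smaller models with independent additive noise or a common sign. Four observations suffice there by Theorem 1, and Theorem 2 applies to them.

## 5 Discussions

### 5.1 On the Role of the Score

An accurate score is not needed for transfer from many sources. It allows a wider bandwidth, so that more pairs within a source are usable. Once a typical observation has a usable partner, further accuracy does not improve the rate.

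### 5.2 Scope of the Results

The working density is treated as given. If it is learned from unlabeled data, Theorem 2 concerns procedures that use those data only through $q_i$ and $\phi_i$. A score estimate that is not a gradient can be discarded by taking $q_i=0$, but we do not show how to exploit it. Finally, Algorithm 2 contacts each source once, but the groups are contacted in sequence. We leave open whether one simultaneous round of $d$-vectors suffices.

## Supplement: Proofs

### A. Proof of Lemma 1

The Poincaré inequality applied to $\sqrt{p/q}$ gives $1-(\int\sqrt{pq})^2\le B\varphi^2/4$. Hence $\|\sqrt p-\sqrt q\|_2^2\le B\varphi^2/2$. Moreover,

$$\partial_u(p-q)=u^\top(\widehat S-S)\sqrt{pq}+(\sqrt q-\sqrt p)\,u^\top(S\sqrt p+\widehat S\sqrt q).$$

Multiply by $1+|v^\top x|$, and apply the Cauchy–Schwarz inequality and the fourth-moment bounds. ∎

### B. Proof of Lemma 2

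Only differences of responses occur, so assume $f(0)=0$. Constants written $C_b$ may depend on $b$; the others do not.

For $G:\mathbb R\to\mathbb R$, put $\|G\|_*=\sup|G|+\int|G'|$. This norm is submultiplicative, and

$$\int|G(t+a)-G(t)|\,dt\le|a|\,\|G\|_*. \tag{2}$$

For integrable $G$ we have $\sup|G|\le\int|G'|$. Also $\int|[w]'|\le\mathbb E(|\partial_uw|+|w|\,|u^\top S|)$. Hölder's inequality therefore gives

$$\|[w]\|_*\le C \tag{3}$$

whenever $w$ is a product of at most three factors $a^\top x$ or $|a^\top x|$, for unit vectors $a$.

Since $H\perp u$, it suffices to consider a unit vector $v\perp u$. Write

$$z=v^\top x,\qquad \pi=[1],\qquad Q=[1]_q+\phi,\qquad \psi_v=v^\top\psi=Qz-[z]_q.$$

By (1), $Q\ge\pi$ and $\|Q-\pi\|_*+\|[z]-[z]_q\|_*\le C\phi$. Hence $|\psi_v|\le C(1+|z|)$, and

$$R:=[\psi_v]=(Q-\pi)[z]+([z]-[z]_q)\pi\quad\text{satisfies}\quad\|R\|_*\le C\phi.$$

Write $\alpha=u\cos\theta+v_*\sin\theta$ for a unit $v_*\perp u$. Put $z_*=v_*^\top x$, $\tau=\tan\theta$ and $g(t)=f(t\cos\theta)$. The regression function is

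$$m(x)=g(t+\tau z_*)=g(t)+e(x),\qquad |e|\le B\tau|z_*|.$$

For functions $m_1,m_2$, define

$$w_{m_2}(t)=b^{-3}\,\mathbb E[\{m_2(x_3)-m_2(x_4)\}1\{t-b<t_4\le t<t_3\le t+b\}],$$

$$\Gamma(m_1,m_2)=\mathbb E[\{m_1(x_1)-m_1(x_2)\}\{\psi_v(x_1)-\psi_v(x_2)\}k_h(t_1-t_2)w_{m_2}(t_1)].$$

Then $\sup|w_{m_2}|\le C_b\mathbb E|m_2|$, and

$$v^\top\mathbb EU=\Gamma(m,m)=\Gamma(g,m)+\Gamma(e,e)+\Gamma(e,g).$$

*Step 1: the small terms.* We have

$$\Gamma(g,m)=\iint\{g(t_1)-g(t_2)\}\{R(t_1)\pi(t_2)-R(t_2)\pi(t_1)\}k_h(t_1-t_2)w_m(t_1)\,dt_1dt_2.$$

The first factor is at most $Bh$ in absolute value. For fixed $t_1-t_2$, the second has $L^1$ norm at most $C\phi h$, by (2). Thus $|\Gamma(g,m)|\le C_b\phi h^2$. By (3), $|\Gamma(e,e)|\le C_b\tau^2$.

*Step 2: linearization.* Put $w=w_g$. It is a combination of products of moving integrals of the integrable functions $\pi$ and $g\pi$, so $\|w\|_*\le C_b$. Integrating out the observation not appearing in $e$ gives $\Gamma(e,g)=\mathbb E(e\Psi_h)$, where

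$$\Psi_h=w\{\psi_v(k_h*\pi)-k_h*R\}+\psi_v\{k_h*(w\pi)\}-k_h*(wR).$$

Omitting the convolutions gives $\Psi_0=2wQ(\pi z-[z])$. By (2), $|\Psi_h-\Psi_0|$ is at most $1+|z|$ times a function of $t$ with integral at most $C_bh$. By (3), $|\mathbb Ee(\Psi_h-\Psi_0)|\le C_b\tau h$.

Next, $e=\int_0^\tau z_*g'(t+az_*)\,da$. The variable $z_*$ is constant on lines parallel to $u$, so translating along these lines gives

$$|\mathbb E[z_*\{g'(t+az_*)-g'(t)\}\Psi_0]|\le Ba\int z_*^2|\partial_u(\Psi_0p)|\,dx\le C_ba.$$

The last step uses (3) and $\mathbb E\{z_*^2(1+|z|)|u^\top S|\}\le C$. Consequently,

$$|\Gamma(e,g)-\tau v^\top Mv_*|\le C_b\tau(\tau+h),\qquad M=2\int g'wQ\pi^2\operatorname{Cov}(x^\perp\mid t)\,dt.$$

Clearly $Mu=0$ and $\|M\|\le C_b$. Since $M\alpha=Mv_*\sin\theta$, the mean bound follows once $b$ is fixed.

*Step 3: positivity.* Put $G=g'*k_{b/2}$ and

$$\Omega=Q\pi^4\operatorname{Var}(z\mid t)=Q\pi^2(\pi[z^2]-[z]^2).$$

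Then $|G|\le B$ and $\|\Omega\|_*\le C$. In

$$w(t)=b^{-3}\int_0^b\!\int_{-b}^0\{g(t+a)-g(t+a')\}\pi(t+a)\pi(t+a')\,da'\,da,$$

replace both values of $\pi$ by $\pi(t)$. The result is $\pi^2(G*k_{b/2})$, and the $L^1$ error is $O(b)$ by (2). Moving the convolution onto $g'\Omega$ and using (2) again yields

$$\tfrac12v^\top Mv=\int g'(G*k_{b/2})\Omega+O(b)=\int G^2\Omega+O(b). \tag{4}$$

Let $I(t)=\mathbb E\{(v^\top S)^2\mid t\}$. Integration by parts along $v$ gives $\operatorname{Cov}(z,v^\top S\mid t)=1$. Hence $\operatorname{Var}(z\mid t)\ge1/I$ and $\Omega\ge\pi^5/I$. Stein's identity gives

$$\int G\pi=\mathbb E\{g(t)u^\top S\}+O(b)=\mu\cos\theta+O(\theta+b).$$

For small $b$ and $\theta_0$, Hölder's inequality therefore gives

$$\frac{\mu_0}2\le\int|G|\pi\le B^{5/6}\Big(\int\frac{G^2\pi^5}I\Big)^{1/12}\Big(\int I\pi\Big)^{1/12}\Big(\int\pi^{3/5}\Big)^{5/6}.$$

Here $\int I\pi\le B^2$, and

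$$\int\pi^{3/5}\le\{\mathbb E(1+t^2)\}^{3/5}\Big\{\int(1+t^2)^{-3/2}dt\Big\}^{2/5}\le C.$$

Thus $\int G^2\Omega\ge c$, uniformly in small $b$. Fixing $b$ small in (4) gives $v^\top Mv\ge c_0$.

*Step 4: variance.* We have $\mathbb E(y^2\mid x)\le B^2\{1+(\alpha^\top x)^2\}$ and

$$|v^\top H|\le C(|y_1|+|y_2|)(1+|z_1|+|z_2|)k_h(t_1-t_2)(|y_3|+|y_4|).$$

By (3) and the fourth moments, $\mathbb E(v^\top H)^2\le C/h$. Given observation $j$ alone, the conditional mean of $|v^\top H|$ is at most $C(1+|y_j|)(1+|z_j|)$, whose second moment is bounded. In Hoeffding's decomposition, the linear term therefore has variance $O(1/N)$, and the remaining terms have variance $O\{1/(N^2h)\}$. ∎

### C. Proof of Proposition 1

Suppose that independent blocks provide statistics $Z_j$ with $\mathbb EZ_j^2\le C\sigma_j^2$. Suppose also that $\mathbb EZ_j\le-c\theta$ near $\beta_0$ and $\mathbb EZ_j\ge c\theta$ near $\beta_1$. Declare $\beta_1$ the winner when $\sum_j\chi(c'\theta Z_j/\sigma_j^2)>0$, for a small constant $c'$. Since

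$$e^{\pm\chi(x)}\le1\pm x+x^2/2, \tag{5}$$

Markov's inequality bounds both error probabilities by $\exp(-c\sum_j\theta^2/\sigma_j^2)$.

It remains to construct the $Z_j$. Write $u=\beta_0$ and $\beta_1=u\cos\theta+v\sin\theta$, for a unit $v\perp u$.

*Close directions: $\theta\le\theta_1$.* In source $i$, take

$$h_i=\min\{\kappa_1,\sqrt{\kappa_1\theta/\phi_i}\},\qquad N_i=\min\{n_i,\lceil4/\theta^2\rceil\},$$

and form $\lfloor n_i/N_i\rfloor$ blocks of size $N_i$. Choose the constants $\theta_1,\kappa_1$ small, and let $\kappa\le\kappa_1$. Lemma 2 gives

- $|v^\top\mathbb EU|\le c_0\theta/6$ near $\beta_0$;
- $c_0\theta/2\le v^\top\mathbb EU\le C\theta$ near $\beta_1$.

Use $Z=v^\top U-c_0\theta/3$ and $\sigma^2=1/N_i+1/(N_i^2h_i)$, noting that $\sigma^2\ge\theta^2/5$. Source $i$ contributes at least $\frac14n_i\theta^2\min(1,N_ih_i)$ to $\sum_j\theta^2/\sigma_j^2$. If $N_i=n_i$, this is at least a constant times its term in $J(\theta)$. Otherwise $N_ih_i\ge c$, because $h_i\ge c\sqrt\theta$, and the same conclusion holds.

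*Distant directions: $\theta>\theta_1$.* It suffices to find a statistic of four observations with bounded second moment and a constant gap in means. Blocks of size four then give an exponent $c\sum_in_i\ge c'J(\theta)$.

Partition the $(t,z)$-plane into squares $F$ of side $\eta$, and put $F^+=F+(0,a)$, where $\eta\le a$. Define

$$H'=(y_1-y_2)(y_3-y_4)\sum_F1\{(t_1,z_1),(t_3,z_3)\in F;\ (t_2,z_2),(t_4,z_4)\in F^+\}.$$

With $f(0)=0$ as before, its second moment is bounded. Near $\beta_j$, replacing the regression function by $m_j=f(\beta_j^\top x)$ changes its mean by $O(\kappa)$. After this replacement, the mean is

$$W_j=\sum_FP(F)^2P(F^+)^2d_F^2,\qquad d_F=\mathbb E(m_j\mid F^+)-\mathbb E(m_j\mid F).$$

For $j=0$, we have $|d_F|\le B\eta$. Let $\bar p$ be the density of $(t,z)$. Its square root is bounded in $H^1(\mathbb R^2)$, which embeds in $L^8(\mathbb R^2)$. Hence $\sum_FP(F)^4\le\eta^6\int\bar p^4\le C\eta^6$, and likewise for $F^+$. Thus $W_0\le C\eta^8$.

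For $j=1$, Stein's identity gives $|\mathbb E\partial_vm_1|\ge\mu_0\sin\theta_1-O(\kappa)\ge c_1$. Translating $p$ by $a'v$ changes it by at most $Ba'$ in $L^1$. Therefore

$$|\mathbb E\{m_1(x+av)-m_1(x)\}|\ge c_1a-B^2a^2.$$

On $F$, the difference $m_1(x+av)-m_1(x)$ is within $3B\eta$ of $d_F$. Also $|d_F|\le4Ba$ and $\sum_F|P(F)-P(F^+)|\le Ba$. Keep only the squares that meet $[-L,L]^2$; the others have total mass at most $2B^2/L^2$. With $P_F=\min\{P(F),P(F^+)\}$,

$$\sum_{F\text{ kept}}P_F|d_F|\ge c_1a-5B^2a^2-3B\eta-8B^3a/L^2\ge c_1a/2,$$

once $a$ is a small constant, $L$ is a large constant and $\eta$ is small. There are at most $C\eta^{-2}$ kept squares, so Hölder's inequality gives

$$W_1\ge(4Ba)^{-2}\sum_{F\text{ kept}}(P_F|d_F|)^4\ge c\eta^6.$$

Fix $\eta$ small and then $\kappa$ small. Subtracting $c\eta^6/2$ from $H'$ gives the required $Z$. ∎

### D. Proof of Theorem 1

Write $r=r_S$, and choose $\beta^*\in\mathcal N$ within angle $r$ of $\alpha_0$. Every source index is within $\Delta+r$ of $\beta^*$.

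A volume bound on each support shows that at most $\binom ds(1+4j)^s\le e^\ell(1+4j)^\ell$ points of $\mathcal N$ lie within $jr$ of $\beta^*$. Moreover, $J(jr)\ge j^2\ell$ for $j\ge1$. Take a large integer $L\ge1/\kappa$. By Proposition 1, the probability that $\beta^*$ loses to some point at angle at least $L(\Delta+r)$ is at most

$$\sum_{j\ge L}e^\ell(5+4j)^\ell e^{-cj^2\ell}\le e^{-\ell}/2.$$

Outside this event, $D(\beta^*)\le L(\Delta+r)$. If $\widehat\alpha_S\ne\beta^*$, one of them beats the other, so

$$\angle(\widehat\alpha_S,\beta^*)\le\max\{D(\widehat\alpha_S),D(\beta^*)\}=D(\beta^*).$$

Hence $\widehat\alpha_S$ has error at most $E_S=(L+1)(\Delta+r_S)$.

For the target alone, $n_0\sqrt{r_T}\ge1$, so the solution of $J=\ell$ is of order $r_T$. Thus $\widehat\alpha_T$ has error at most $E_T=C_Tr_T$, except with probability $e^{-\ell}/2$.

If $E_S\le E_T$, Step 5 selects $\widehat\alpha_S$. In every case, the output has error at most $3E_T$. Angles are at most $\pi/2$, which completes the proof. ∎

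### E. Proof of Theorem 2

We use Tsybakov (2009, Theorem 2.5) in the following form. Consider a base hypothesis and $M\ge2$ alternatives whose parameters are pairwise at least $2r$ apart. Suppose that each alternative has Kullback–Leibler divergence at most $c\log M$ from the base, for a small absolute constant $c$. Then every estimator has error at least $r$, with probability at least $1/2$, under one of the hypotheses. The hypotheses may be mixtures over nuisance parameters.

The standard sparse packing bound gives a set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, with pairwise distances at least $1/2$ and $\log|\mathcal V|\ge\max(c\ell,\log2)$. For $v\in\mathcal V\cup\{0\}$ and small $\tau$, let the target index be proportional to $e_1+\tau v$. These indices are at least $\tau/4$ apart, and $v=0$ is the base.

Write $t=x_1$ and $z=v^\top x$. The target follows

$$x\sim\gamma,\qquad y=t+\tau z+\epsilon,\qquad \epsilon\sim N(0,1), \tag{6}$$

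and contributes divergence $n_0\tau^2/2$.

If $\Delta\ge r_S$, let all sources follow (6) with $v=0$, and take $\tau=c\min(1,r_T,\Delta)$. This proves the claim in that case.

Otherwise, take $\tau=c\min(1,r_T,r_S)$ and give all sources the target index. We construct each source so that it contributes divergence at most

$$Cn\tau^2\min\{1,n\sqrt{\tau/\phi}\}. \tag{7}$$

The total is then at most $n_0\tau^2/2+CJ(\tau)\le Cc^2\ell$, as required.

*Construction.* Put $h=20B\sqrt{\tau/\phi}$. If $nh>1$, including when $\phi=0$, use (6), for which (7) holds.

Now suppose $nh\le1$, so that $h\le1/4$. Set $\delta=8\tau/h$. Then

$$\delta/h=\phi/(50B^2)\le1/25,\qquad \tau\le h^2/200.$$

Independently for each source, draw $\xi(t)=\cos(\omega t+\vartheta)$, with $\omega$ uniform on $[1/h,2/h]$ and $\vartheta$ independent and uniform on $[0,2\pi]$. Let

$$p=\gamma\Lambda,\qquad \Lambda=1-\tfrac12\xi(t)\sin(2\delta z),$$

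$$y=t+m_v+\epsilon,\qquad m_v=\tau z+\tfrac h4\xi(t+\tau z).$$

This is a SIM with the required index and with slope in $[1/2,2]$. The function $p$ integrates to one because $\Lambda-1$ is odd in $z$. We have

$$\Lambda\in[\tfrac12,\tfrac32],\qquad |\Lambda-1|\le\delta|z|,\qquad \|\nabla\Lambda\|\le(\delta/h)(2|z|+1).$$

These bounds give Assumption 1 and sub-Gaussianity. They also bound both the left side of (1) and the root mean squared score error by $8\delta/h\le\phi$.

*One observation.* Let $P_0$ be (6) with $v=0$, and now write $\epsilon=y-t$. Given $\xi$, the likelihood ratio against $P_0$ is

$$1+A_v=\Lambda\Phi(m_v),\qquad \Phi(m)=e^{\epsilon m-m^2/2}.$$

For the base hypothesis, $1+A_0=\Phi(m_0)$ with $m_0=h\xi(t)/4$.

Norms and $O(\cdot)$ below refer to $L^2(P_0)$, uniformly in $\xi$. The Taylor remainders have an envelope given by a polynomial in $|\epsilon|,|z|$ times $e^{|\epsilon|(h+\tau|z|)}$, which is bounded in $L^2(P_0)$.

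Put $D=A_v-A_0$ and $D_1=\Lambda-1$. Using $|m_v-m_0|\le\frac32\tau|z|$ and $h\delta=8\tau$, we obtain

$$A_0=\epsilon m_0+O(h^2),\qquad D=D_1+D_1\epsilon m_0+\epsilon(m_v-m_0)+O(h\tau).$$

In particular,

$$\|A_0\|+\|A_v\|\le Ch,\qquad \|D\|\le C\delta,\qquad \|D-D_1\|\le C\tau.$$

Since $\xi$ has pointwise mean $0$ and variance $1/2$,

$$\mathbb E_\xi D=\tfrac h{16}\epsilon\{2\delta z-\sin(2\delta z)\}+O(h\tau)=O(h\tau). \tag{8}$$

Thus the two perturbations cancel the change of index in a single observation, to leading order.

*The whole source.* Let $L_v=\mathbb E_\xi(1+A_v)^{\otimes n}$. Jensen's inequality gives $L_0\ge e^{-nh^2/32}\ge1/2$. The functions $A_v$ and $A_0$ have mean zero under $P_0$, so orthogonality gives

$$\mathrm{KL}\le\mathbb E_{P_0^n}\frac{(L_v-L_0)^2}{L_0}\le2\sum_{j=1}^n\binom nj\big\|\mathbb E_\xi(A_v^{\otimes j}-A_0^{\otimes j})\big\|^2.$$

By (8), the term $j=1$ is at most $Cnh^2\tau^2$.

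For $j=2$,

$$A_v^{\otimes2}-A_0^{\otimes2}=D_1\otimes\epsilon m_0+\epsilon m_0\otimes D_1+D_1\otimes D_1+O(h\tau).$$

The $\xi$-average of the three leading terms is bounded pointwise by

$$C\tau(|z|+|\epsilon|)(|z'|+|\epsilon'|)\,|\mathbb E\xi(t)\xi(t')|.$$

Now $|\mathbb E\xi(t)\xi(t')|\le\min(1,h/|t-t'|)$, whose square has integral $4h$ in $t'$. Since $t,z,\epsilon$ are independent under $P_0$, the term $j=2$ is at most $Cn^2h\tau^2$.

For $j\ge3$, telescoping gives $\|A_v^{\otimes j}-A_0^{\otimes j}\|\le jC^jh^{j-2}\tau$. Because $nh\le1$, we have $n^jh^{2j-4}\le n^2h$. These terms therefore sum to at most

$$n^2h\tau^2\sum_j\frac{j^2C^{2j}}{j!}\le C'n^2h\tau^2.$$

This proves (7). ∎

### F. Proof of Theorem 3

Take $h=\min\{\kappa_2,\sqrt{\varepsilon/\phi}\}$ and $\sigma^2=1/n+1/(n^2h)$. Then $\phi h^2\le\varepsilon$ and $\ell'\sigma^2/K\le C\varepsilon^2$. Set $\eta=1/C_0$ and $c_2=\eta c_0/2$, and put

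$$\bar\theta_j=(1-c_2)^jc_3+L(\Delta+\varepsilon),\qquad \lambda_j^2=\frac{\log(dT)}{K'(\sigma^2+\bar\theta_j^2)}.$$

Here $c_3$ is the assumed bound on the pilot error. The constants $A,\kappa_2$ and $L\ge1$ are chosen below. We show by induction that $\angle(u_j,\alpha_0)\le\bar\theta_j$.

Condition on $u_j$, and orient all indices towards it. Let $\bar U$ and $\bar M$ be the averages of $\mathbb EU_i$ and $M_i$ over group $j$. Lemma 2 gives

$$\|\bar U-\bar M\alpha_0\|\le C\{\bar\theta_j(\bar\theta_j+\kappa_2)+\Delta+\varepsilon\},$$

$$\|u_j+\eta\bar M\alpha_0-\alpha_0\|\le(1-2c_2)\bar\theta_j+\bar\theta_j^2.$$

Each entry of $U_i$ has second moment at most $C(\sigma^2+\bar\theta_j^2)$. By (5), Markov's inequality and a union bound over entries, except with probability $1/(dT)$,

$$\sqrt s\,\|\widehat U-\bar U\|_\infty\le C\varepsilon+C\bar\theta_j\sqrt{\ell'/K}.$$

Let $w=u_j+\eta\widehat U$, and let $w'$ be its thresholded version; take $w'=w$ if $As\ge d$. Let $\mathcal T$ consist of the kept coordinates and the support of $\alpha_0$, so that $|\mathcal T|\le(A+1)s$. At most $s$ entries in $\mathcal T$ are discarded. Each is no larger in absolute value than any kept entry outside the support of $\alpha_0$, and there are at least $(A-1)s$ of those. Hence

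$$\sin\angle(u_{j+1},\alpha_0)\le\|w'-\alpha_0\|\le\{1+(A-1)^{-1/2}\}\,\|(w-\alpha_0)_{\mathcal T}\|.$$

Choose $A$ large and then $\kappa_2$ small. If $\bar\theta_j$ and $\ell'/K$ are small enough, the preceding displays give

$$\angle(u_{j+1},\alpha_0)\le(1-c_2)\bar\theta_j+C_1(\Delta+\varepsilon),$$

where $C_1$ does not depend on $L$. Taking $L\ge C_1/c_2$ closes the induction. The required smallness follows from the hypotheses, since $\varepsilon\le C(\ell'/K)^{2/5}$. Finally, $(1-c_2)^T\le1/(Kn)\le\varepsilon$, and the total failure probability is at most $1/d$. ∎

### G. Proof of Theorem 4

For each source, draw the following independently:

- uniform signs $\xi_1,\xi_2,\zeta$;
- $\lambda=1/2$ with probability $3/4$ and $\lambda=3/2$ otherwise, so that $\mathbb E\lambda=\mathbb E\lambda^2=3/4$;
- positive $b_1,b_2,a$, with $(b_1^2,b_2^2,a^2)$ equal to $(\frac14,\frac18,\frac1{16})$ or $(\frac18,\frac14,\frac1{40})$ with equal probabilities.

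Let $y\in\{-1,1\}$ have conditional mean $f(x_1)$, where

$$p(x)=\gamma(x)(1+\xi_1b_1\sin x_1)(1+\xi_2b_2\sin x_2),\qquad f(t)=\zeta a\,\frac{1+\lambda\xi_1b_1\sin t}{1+\xi_1b_1\sin t}.$$

Then $|f|\le7/8$, $|f'|\le1/4$, $p\le9\gamma/4$ and $\|S(x)-x\|\le1$. Moreover,

$$|\mu|=\frac{ab_1}2\Big|\mathbb E_\gamma\frac{\cos t}{1+\xi_1b_1\sin t}\Big|\ge\frac{ab_1}2\Big(e^{-1/2}-\frac12\Big)\ge\frac1{400}.$$

So every draw satisfies Assumption 1, with index $e_1$. The joint density of one observation is

$$\tfrac12\gamma(x)(1+\xi_2b_2\sin x_2)\{1+\xi_1b_1\sin x_1+\zeta ay(1+\lambda\xi_1b_1\sin x_1)\}.$$

For three observations $(x^{(j)},y^{(j)})$, put

$$X_r=\sum_{j<k}\sin x_r^{(j)}\sin x_r^{(k)}\quad(r=1,2),\qquad Y=\sum_{j<k}y^{(j)}y^{(k)}.$$

Multiply the three densities and average over the signs and $\lambda$. Since $\mathbb E\lambda=\mathbb E\lambda^2=3/4$, the result divided by $\prod_j\{\gamma(x^{(j)})/2\}$ is

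$$(1+b_2^2X_2)\{1+b_1^2X_1+a^2Y(1+\tfrac34b_1^2X_1)\}.$$

Our choice of $(b_1,b_2,a)$ gives

$$\mathbb Eb_1^2=\mathbb Eb_2^2,\qquad \tfrac34\mathbb E(a^2b_1^2)=\mathbb E(a^2b_2^2)=\tfrac9{1280}.$$

The averaged density is therefore symmetric in $X_1$ and $X_2$.

Exchanging the first two covariates thus leaves the law of all the source data unchanged, while it changes every index from $e_1$ to $e_2$. Since $\angle(e_1,e_2)=\pi/2$, every estimator has error at least $\pi/4$ with probability at least $1/2$ under one of the two priors. ∎
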